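# IDENTIFIABILITY AND ELIGIBILITY SETS FOR QUEUES OBSERVED VIA AVERAGE SOJOURN TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibration from output data can recover only what the output distribution determines. Bai and Lam (2020) illustrate eligibility sets on a single-server queue observed through the average sojourn time of its first $c$ customers, and describe their example as non-identifiable. We ask what this output determines, for an initially empty first-come-first-served queue with positive interarrival times and $c\ge2$. With exponential service, it determines the service rate and the entire interarrival law, so their example is identifiable. With a known phase-type interarrival law, it determines an arbitrary service law. In contrast, an overloaded and a stable $M/G/1$ queue can have exactly the same output law if service times may be zero. For exponential service and a bounded interarrival density that is bounded away from zero on a subinterval, the Kolmogorov–Smirnov eligibility set from $N$ observations recovers the interarrival distribution function on a compact interval at the exact rate $N^{-1/(2c+2)}$. One extra constraint improves this to $(\log N/N)^{1/(2c+1)}$, which is optimal up to the logarithm.

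## 1 INTRODUCTION

Simulation models of service systems are often calibrated against aggregate records, such as one average sojourn time per day. Different inputs may then generate the same output law. Bai and Lam (2020) handle this by reporting an *eligibility set*, which collects the parameters whose output passes a Kolmogorov–Smirnov (KS) comparison with the data. Its coverage does not depend on identifiability, but its size does.

Their test case has gamma interarrival times and exponential (shape-one Weibull) service times. The output is the average sojourn time of the first ten customers. The eligible parameters form a band, which they attribute to a curve of parameters with one common output law. Bai et al. (2021) find a similar band for an $M/M/1$ queue. In this paper we ask which queues this output can tell apart, and how fast the eligibility set shrinks when it can.

The two classical single-server families behave differently.

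- In $GI/M/1$, the output law determines the service rate and the interarrival law together (Theorem 2). The band of Bai and Lam therefore contracts to a point, at rate $N^{-1/2}$ (Corollary 8). Their coverage theorems are unaffected.
- In $M/G/1$ with known arrival rate, the output law determines the service law, with no moment or smoothness condition. The same holds for known phase-type arrivals (Theorem 4). It fails for every bounded interarrival law when $c\ge3$ and infinite mean service times are allowed (Proposition 6).
- In $M/G/1$ with unknown arrival rate, and service laws that may have an atom at zero, the output law does not even determine whether the queue is stable (Theorem 5).

For $GI/M/1$, under a condition on the interarrival density, Theorem 7 gives the exact rate of the KS eligibility set. It also shows that this rate is suboptimal and gives a nearly optimal replacement.

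Three lines of work are related. First, Goeva et al. (2019) bound an unknown service law using averaged waiting times, by a method that does not require identifiability. Second, inference for queues, surveyed by Asanjarani et al. (2021), includes nonparametric recovery from a departure process (Kendall and Lewis 1965) and from workload samples (Ravner 2023). We know of no identification theorem for a single transient average. Third, Linnik (1956) asked when the law of a statistic determines the law of the sample, and Belomestny (2003) treats linear statistics. Proposition 6 transfers a known mechanism from the theory of linear forms to a queue that never idles. The other results must handle the nonlinearity caused by idling.

Section 2 fixes the setting. Sections 3 and 4 prove identifiability, and Section 5 constructs indistinguishable queues. Section 6 derives the statistical guarantees, and Section 7 concludes.

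## 2 PROBLEM SETTING AND NOTATIONS

Fix $c\ge2$. The interarrival times $U_1,\dots,U_{c-1}$ have distribution function $A$, with $A(0)=0$ and Laplace transform $a$. The service times $S_1,\dots,S_c\ge0$ have law $B$. All are independent. The waiting and sojourn times satisfy
$$W_1=0,\qquad V_k=W_k+S_k,\qquad W_{k+1}=(V_k-U_k)^+.$$
We use the total $T=V_1+\dots+V_c$, which is equivalent to the average. As a function of any one service time, $T$ is piecewise linear with slopes in $[1,c]$. Also,
$$\sum_kS_k+(S_1-U_1)^+\le T\le c\sum_kS_k,\qquad T\ge c\Big(S_1-\sum_kU_k\Big).\tag{1}$$

For inputs $\theta$, let $F^\theta$ be the distribution function of $T$, and let $\Phi(s)=Ee^{-sT}$. An index $0$ refers to the true inputs $\theta_0$. Let $F_N$ be the empirical distribution function of $N$ independent outputs. The eligibility set is
$$\tilde\Theta=\{\theta:\|F^\theta-F_N\|_\infty\le q_{1-\alpha}/\sqrt N\},$$
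where $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of the Kolmogorov distribution. Its simulated version $\hat\Theta_m$ tests $m$ candidates chosen in advance, replacing each $F^\theta$ by the empirical distribution function of $n$ runs.

We write $\bar A=1-A$ and $\operatorname{osc}_h(f)=\sup_{|t-u|\le h}|f(t)-f(u)|$. Constants $C$ may change from line to line.

## 3 IDENTIFIABILITY: EXPONENTIAL SERVICE TIMES

Here $\theta=(\nu,A)$, where $\nu>0$ is the service rate and $A$ is arbitrary. Put
$$e_j=\frac{s}{\nu+js},\qquad a_j=a(\nu+js).$$

**Lemma 1** There is a polynomial $P$, depending only on $c$, such that
$$(s/\nu)^c\,\Phi(s)=P(e_1,\dots,e_c,a_1,\dots,a_{c-1}).$$
When each $e_j$ is set to $1/j$, $P$ equals $1-\frac{c-1}2a_1$ plus terms of degree at least two.

*Proof.* Starting from the density $e^{-(\nu+js)v}$, apply $v\mapsto(v-U)^++S$ and multiply the resulting density by $e^{-sv}$. The result is
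$$\frac\nu s\Big\{\big[e_j(1-a_j)+a_j/j\big]e^{-(\nu+s)v}-(a_j/j)\,e^{-(\nu+(j+1)s)v}\Big\}.$$
Hence $E[e^{-s(V_1+\dots+V_k)};V_k\in dv]=\nu^ks^{1-k}\sum_{j\le k}y_{k,j}e^{-(\nu+js)v}dv$, where $y_{1,1}=1$ and
$$y_{k+1,1}=\sum_jy_{k,j}\big[e_j(1-a_j)+a_j/j\big],\qquad y_{k+1,j+1}=-y_{k,j}a_j/j.$$
Thus $P=\sum_jy_{c,j}e_j$. At $e_j=1/j$, to first order in the $a_j$ and for $k\ge2$, we have $y_{k,1}=1-(k-2)a_1/2$, $y_{k,2}=-a_1$, and $y_{k,j}=0$ for $j\ge3$. □

Fix $b>0$ and set $d(\theta,\theta_0)=|\nu-\nu_0|+\sup_{y\le b}|A(y)-A_0(y)|$. The next theorem recovers $\nu$ from the tail of $T$, and then $A$ from the linear term of $P$.

**Theorem 2** If $F^\theta=F^{\theta_0}$, then $\nu=\nu_0$ and $A=A_0$. Moreover, let $\beta=2/(2c+1)$. There are $C,\varepsilon_0>0$, depending only on $\theta_0,b,c$, with the following property. If $\varepsilon,h\in(0,\varepsilon_0]$ and $\|F^\theta-F^{\theta_0}\|_\infty\le\varepsilon$, then $|\nu-\nu_0|\le C\varepsilon^\beta$ and
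$$d(\theta,\theta_0)\le C\big[\varepsilon^\beta+h^{-c}\operatorname{osc}_h(F^\theta-F^{\theta_0})+\operatorname{osc}_h(A_0)\big].\tag{2}$$

*Proof.* *Step 1: preliminary bounds.* For $s>0$ we have $|\Phi(s)-\Phi_0(s)|\le\varepsilon$ and
$$(1-a(s))^{c-1}\le\Big(\frac{\nu+s}\nu\Big)^c\Phi(s)\le1-\frac{s\,a(\nu+s)}{\nu+2s}.\tag{3}$$
The lower bound restricts the expectation to the event that $S_k\le U_k$ for all $k<c$. The upper bound uses the first inequality in (1). Consequently,
$$(\nu/s)^c\ge\Phi(s)\ge\Big(\frac{\nu_0}{\nu_0+s}\Big)^c(1-a_0(s))^{c-1}-\varepsilon.$$
Fix $\kappa\in(0,1)$ with $1-(c-1)/(c\kappa^2)\ge\beta$, which is possible because $\beta<1/c$. Taking $s$ large and then $\varepsilon_0$ small gives $\nu\ge\kappa\nu_0$.

*Step 2: the service rate.* Condition on all inputs except $S_1$, and write $T=\tau(S_1)$. Let
$$x^*=\max_{k<c}(U_1+\dots+U_k-S_2-\dots-S_k),\qquad T^*=\tau(\min(S_1,x^*)).$$
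The slope of $\tau$ is $c$ beyond $x^*$. If the first service time is at most $x^*$, some $W_k$ with $k\ge2$ vanishes, and each service time enters at most $c-1$ sojourn times. Hence $T^*\le(c-1)\sum_kS_k$.

If $\tau(x^*)\le t$, the conditional tail of $T$ at $t+1$ is exactly $e^{-\nu/c}$ times its value at $t$. Otherwise $\{T>t\}=\{T^*>t\}$. By Chernoff's bound, uniformly in $A$,
$$|\bar F^\theta(t+1)-e^{-\nu/c}\bar F^\theta(t)|\le\mathbb P(T^*>t)\le Ce^{-\kappa^2\nu_0t/(c-1)}.$$
By (1), $\bar F^{\theta_0}(t)\ge a_0(\nu_0)^{c-1}e^{-\nu_0t/c}$. Comparing $\theta$ with $\theta_0$ yields
$$|e^{-\nu/c}-e^{-\nu_0/c}|\le Ce^{\nu_0t/c}\big(\varepsilon+e^{-\kappa^2\nu_0t/(c-1)}\big).$$
Choosing $t$ to equate the last two terms gives $|\nu-\nu_0|\le C\varepsilon^\beta$.

*Step 3: the interarrival law.* For measures and functions on $[0,\infty)$, put
$$\|r\|_\sigma=\int e^{-\sigma t}|r|(dt),\qquad|D|_\sigma=\sup_te^{-\sigma t}|D(t)|.$$
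The first norm is submultiplicative under convolution, and $|r*D|_\sigma\le\|r\|_\sigma|D|_\sigma$. We identify measures with their transforms in $s$. Then $a_j$ is the image of $M(dy)=e^{-\nu y}A(dy)$ under $y\mapsto jy$, and
$$\|a_j\|_\sigma\le a(\nu+\sigma),\qquad\|e_j-1/j\|_\sigma\le\nu/\sigma.$$
For fixed $\sigma\ge2\nu_0$, (3) and Step 2 give $a(\nu+\sigma)\le3c\,a_0(\sigma)$ once $\varepsilon_0$ is small. Given $\eta\in(0,1)$, we can therefore choose $\sigma$, and then $\varepsilon_0\le1/\sigma$, so that all these norms are at most $\eta$ for both parameters.

Let $D$ be the distribution function of $M-M_0$. Let $H$ be that of the difference between the measures given by $P$ at $\theta$ and at $\theta_0$. Telescoping this difference and using Lemma 1,
$$H=-\tfrac{c-1}2D+\sum_{j<c}r_j*D(\cdot/j)+H_1,\qquad\sum_j\|r_j\|_\sigma\le C_c\eta,\quad|H_1|_\sigma\le C|\nu-\nu_0|.\tag{4}$$
Here $C_c$ depends only on $c$, and we take $\eta$ with $C_c\eta\le1/(4e)$. Note that $|D(\cdot/j)|_\sigma\le|D|_\sigma<\infty$.

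If $F^\theta=F^{\theta_0}$, Step 2 gives $\nu=\nu_0$, so $H=H_1=0$. Then (4) forces $D=0$, and hence $A=A_0$.

*Step 4: smoothing.* We use an Esseen-type argument. Let $k_h=k(\cdot/h)/h$, where $k$ is a smooth probability density supported in $[0,1]$. By Lemma 1, the distribution function of the measure given by $P$ is $\nu^{-c}(F^\theta)^{(c)}$ in the distributional sense. Since $\int k_h^{(c)}=0$,
$$|H*k_h|_\sigma\le Ch^{-c}\operatorname{osc}_h(F^\theta-F^{\theta_0})+C|\nu-\nu_0|.$$
Since $M$ is a positive measure,
$$D*k_h(t)-\operatorname{osc}_h(A_0)\le D(t)\le D*k_h(t+h)+\operatorname{osc}_h(A_0).$$
Thus $|D|_\sigma\le e|D*k_h|_\sigma+\operatorname{osc}_h(A_0)$. Convolve (4) with $k_h$ and substitute. The terms $r_j$ contribute at most $|D|_\sigma/2$, so $|D|_\sigma$ is bounded by the right side of (2). Finally, $A(y)=\int_{[0,y]}e^{\nu u}M(du)$, and integration by parts gives (2). □

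## 4 IDENTIFIABILITY: GENERAL SERVICE TIMES

Now $A$ is known and $B$ is arbitrary. Two service distribution functions can cross infinitely often near the first point where they differ, so a monotone coupling does not separate them. Instead we find points where the difference of their transforms behaves like the transform of a point mass. The selection is in the spirit of Pólya peaks.

**Lemma 3** Let $\delta$ be the Laplace transform of a nonzero finite signed measure $\Delta$ on $[0,\infty)$, and let $x_0=\min\operatorname{supp}\Delta$. There is a sequence $s\to\infty$ along which $\delta(s)\ne0$ and, locally uniformly in $z\in\mathbb C$ and for each integer $j\ge1$,
$$\frac{\delta(s+z)}{\delta(s)}\to e^{-zx_0},\qquad\frac{\delta(js+z)}{\delta(s)}=O(1).$$

*Proof.* By translation and scaling, assume $x_0=0$ and $|\delta|\le1$ on the right half-plane. Then $\limsup_{u\to\infty}u^{-1}\log|\delta(u)|=0$. Otherwise, by Phragmén–Lindelöf in each quadrant, $e^{rz}\delta(z)$ would be bounded on the half-plane for some $r>0$. By Paley–Wiener, $\Delta$ would then vanish on $[0,r)$.

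Take a sequence $u\to\infty$ with $|\delta(u)|/(1+u)=e^{-\epsilon u}$ and $\epsilon\to0$. Put
$$K=\epsilon u^2,\qquad g(z)=\delta(z)e^{-K/z}/(1+z).$$
Let $|g|$ attain its maximum $G$ over $(0,\infty)$ at $s$. Since $e^{-K/s}\ge G\ge|g(u)|=e^{-2\epsilon u}$,
$$s\ge u/2,\qquad K/s^2\le4\epsilon,\qquad\log(1/G)\le4\epsilon s.$$
The three-lines theorem in the variable $\log z$ gives $|g(z)|\le G^{1-2|\arg z|/\pi}$. Hence $|g(js+z)/g(s)|\le1+o(1)$ locally uniformly. For $j=1$ the ratio equals $1$ at $z=0$, so it tends to $1$ by Montel's theorem and the maximum principle.

Passing from $g$ back to $\delta$ multiplies these ratios by
$$\frac{1+js+z}{1+s}\exp\Big(\frac K{js+z}-\frac Ks\Big).$$
This factor is bounded, and it tends to $1$ when $j=1$. □

**Theorem 4** Suppose that $A$ has a rational Laplace transform, as every phase-type law does. If service laws $B_1,B_2$ on $[0,\infty)$ give the same law of $T$ with this $A$, then $B_1=B_2$.

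*Proof.* Suppose $\Delta=B_1-B_2\ne0$, and let $s$ follow the sequence of Lemma 3. Passing to a subsequence and relabeling, assume that $\varphi:=\int e^{-sx}B_1(dx)\ge\int e^{-sx}B_2(dx)$.

The function $\bar A$ is an exponential polynomial, and it is positive on $[0,\infty)$. Extend it analytically and put $f=-\bar A'$. The span $\mathcal V$ of $1$ and the translates of $\bar A$ is finite-dimensional and contains $f$. Give $\mathcal V$ the supremum norm over $[0,\infty)$. Translation by $w\in\mathbb R$ has norm at most $Ce^{C|w|}$, and $p\mapsto p(\cdot+w)$ is a contraction for $w\ge0$. Lemma 3 and Cauchy's formula give, uniformly over the unit ball of $\mathcal V$,
$$\frac{\int e^{-sx}p(x)\Delta(dx)}{\delta(s)}=p(x_0)+o(1),\qquad\frac{\int e^{-jsx}p(x)\Delta(dx)}{\delta(s)}=O(1).\tag{5}$$

Let $\Lambda_l(v)=E[e^{-s(V_{k+1}+\dots+V_{k+l})}\mid V_k=v]$ under service law $B_2$. Thus $\Lambda_0=1$ and $0\le\Lambda_l\le\varphi^l$. We claim that for $l\ge1$ and large $s$,
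$$\Lambda_l(v)=\Lambda_l(0)\bar A(v)+\sum_{j=0}^le^{-jsv}p_{l,j}(v),\qquad p_{l,j}\in\mathcal V,\quad\|p_{l,j}\|\le C\varphi^l/s.\tag{6}$$
By induction, $Q(w)=E[e^{-s(w+S)}\Lambda_{l-1}(w+S)]$ has the form $\sum_{j=1}^le^{-jsw}q_j(w)$, with $q_j\in\mathcal V$ and $\|q_j\|\le C\varphi^l$. Now $\Lambda_l(v)=Q(0)\bar A(v)+\int_0^vQ(w)f(v-w)\,dw$, and the $j$th term of the integral equals
$$\int_0^\infty e^{-jsw}q_j(w)f(v-w)\,dw-e^{-jsv}\int_0^\infty e^{-jsw}q_j(v+w)f(-w)\,dw.$$
Both integrals lie in $\mathcal V$ and have norm at most $C\varphi^l/s$. This proves (6).

Replace the service laws one customer at a time. Equality of the output laws gives
$$0=\int\sum_{k=1}^cE[e^{-sT}\mid S_k=x]\,\Delta(dx),$$
where the $k$th term uses $B_1$ before customer $k$ and $B_2$ after. That term equals $e^{-sx}E[Y_k\Lambda_{c-k}(W_k+x)]$, with $Y_k=e^{-s(V_1+\dots+V_{k-1}+W_k)}$ and $EY_k\le\varphi^{k-1}$. By (6), the integrand is
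$$\varphi^{c-1}\Big[e^{-sx}p_s(x)+\frac1s\sum_{j=1}^ce^{-jsx}r_{s,j}(x)\Big],$$
where $p_s$ and $r_{s,j}$ are bounded in $\mathcal V$ and
$$\varphi^{c-1}p_s(x)=EY_c+\sum_{k<c}\Lambda_{c-k}(0)\,E[Y_k\bar A(W_k+x)].$$
Therefore (5) implies $p_s(x_0)\to0$.

On the other hand, restrict $EY_c$ to the event that nobody waits, and apply Chebyshev's association inequality. With $S\sim B_1$,
$$EY_c\ge\big(E[e^{-sS}\bar A(S)]\big)^{c-1}\ge\big(\varphi\,E\bar A(S)\big)^{c-1}.$$
Thus $p_s(x_0)\ge(E\bar A(S))^{c-1}>0$, a contradiction. □

## 5 NON-IDENTIFIABILITY: TWO CONSTRUCTIONS

Theorem 2 does not need the rate of its exponential input to be known. Theorem 4 does.

**Theorem 5** For every $c\ge2$ there is $K_c$ with the following property. If $\lambda_1\ge K_c\lambda_2>0$, there are service laws $B_1,B_2$ such that the $M/G/1$ queues $(\lambda_1,B_1)$ and $(\lambda_2,B_2)$ have the same law of $T$. Each $B_i$ has finite mean and consists of an atom at zero and a positive density on $(0,\infty)$. As $\lambda_1/\lambda_2\to\infty$, the two traffic intensities tend to $\infty$ and $0$, respectively.

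The proof matches slowly varying parts of the output with the first queue, and the remaining parts with the second.

*Proof.* Rescale time so that $\lambda_1=\rho$ and $\lambda_2=1/\rho$. Limits are as $\rho\to\infty$, and constants do not depend on $\rho$. Choose $p>c$ with
$$\sum_{j<c}(j/c)^{p-c}\le1/4.\tag{7}$$
Put $\gamma(x)=\min(1,x^{-p})$, and use the Banach space with norm $\|g\|=\operatorname{ess\,sup}_{x>0}|g(x)|/\gamma(x)$.

*Step 1: the output map.* Let the service law have density $g$ and mass $1-\int g$ at zero. Expand the output according to the nonempty set of customers with positive service time. Each resulting multilinear map into output densities is bounded uniformly in the arrival rate. To see this, work on the region where $S_i$ is the largest service time and change variables from $S_i$ to $T$. The slope is at least $1$, and $T=t$ forces $S_i\ge t/c^2$. The other variables contribute their $L^1$ norms.

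The output density of queue $i$ on $(0,\infty)$ is therefore $L_ig+Q_i(g)$, where $L_i$ is linear and $Q_i(0)=0$. On a ball of radius $\epsilon\le1$, $Q_i$ has Lipschitz constant at most $C\epsilon$. With $\Gamma_l=U_1+\dots+U_l$,
$$L_ig(t)=\sum_{k=0}^{c-1}E\frac{g(x_k)}{\tau_k'(x_k)},\qquad\tau_k(x)=x+\sum_{l=1}^k(x-\Gamma_l)^+,\quad x_k=\tau_k^{-1}(t)\in[t/c,t].$$

*Step 2: fast and slow arrivals.* Let $Zg(t)=\sum_{j\le c}g(t/j)/j$. In queue 1, $\Gamma_{c-1}\le\rho^{-1/2}$ with probability $1-o(1)$. On this event, for $t\ge1$, we have $\tau_k'(x_k)=k+1$ and $0\le x_k-t/(k+1)\le\rho^{-1/2}$. Hence
$$L_1g=Zg+o(1)\gamma\quad\text{on }[1,\infty).\tag{8}$$
This holds uniformly over bounded families satisfying $|g(x+h)-g(x)|\le\omega(h)\gamma(x)$ for $h\ge0$, where $\omega$ is a fixed modulus of continuity.

In queue 2, write $L_2g=\ell g+Jg$. Here $\ell(t)=1+(c-1)e^{-t/\rho}$, and $J$ is the contribution of $k\ge1$ and $U_1<t$. Thus $|Jg(t)|\le C\|g\|t/\rho$. We also claim that
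$$\Big|\int_x^\infty g\Big|\le\gamma(x)\text{ for all }x\quad\Longrightarrow\quad\|J(g/\ell)\|\le C/\rho.\tag{9}$$
Condition on $U_2,\dots,U_k$, and write $\tau_k(x)=x+\chi(x-U_1)$. On $(0,\infty)$, $\chi$ is convex with slope at least $1$. The $k$th term of $J(g/\ell)(t)$ is
$$\frac1\rho\int g(x)\frac{e^{-(x-w)/\rho}}{\chi'(w)\,\ell(x)}\,dx,\qquad w=\chi^{-1}(t-x),$$
taken over the subinterval of $[t/c,t]$ where $0<w<x$. The factor multiplying $g$ is a product of three monotone functions with values in $[0,1]$. Integration by parts gives (9).

*Step 3: a right inverse.* Put $\mathcal L(g_1,g_2)=L_1g_1-L_2g_2$. For $\|r\|\le1$, define
$$r_1(t)=\min\{1,(t-c)^+\}\int_t^{t+1}r,\qquad r_2=r-r_1,\qquad g_1(x)=c\,r_1(cx),\qquad g_2=-r_2/\ell.$$
Then $|r_1|\le\gamma$ and $|r_1'|\le3\gamma$. Also $|\int_x^\infty r_2|\le C\gamma(x)$, since for $x\ge c+1$ this integral equals $\int_x^{x+1}(x+1-u)r(u)\,du$.

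The functions $L_1g_1$, $Zg_1$ and $r_1$ vanish on $(0,1)$, and
$$\|Zg_1-r_1\|\le\sum_{j<c}(j/c)^{p-1}\le1/4.$$
By (8) and (9), $\|\mathcal L(g_1,g_2)-r\|\le1/2$ for large $\rho$. The map $r\mapsto(g_1,g_2)$ is linear and bounded, so a Neumann series gives a right inverse $\mathcal R$ of $\mathcal L$ with $\|\mathcal R\|\le C$.

*Step 4: a positive approximate solution.* By scaling, the linear operator at arrival rate $\lambda$ maps $x^{-p}$ to $t^{-p}\psi(\lambda t)$. The function $\psi\ge1$ is continuous on $[0,\infty]$, with $\psi(0)=c$ and $\psi(\infty)=\zeta:=\sum_{j\le c}j^{p-1}$. Comparing the joint densities of the interarrival times gives $\psi(vu)\le v^{c-1}\psi(u)$ for $v\ge1$.

Consider the equation
$$\sum_{j\le c}j^{p-1}\xi(u/j)=\zeta\psi(u)/c.\tag{10}$$
It is equivalent to $\xi(u)+\sum_{j<c}(j/c)^{p-1}\xi(cu/j)=\zeta c^{-p}\psi(cu)$. By (7), the sum defines an operator of norm at most $1/4$ for the norm $\sup_u|\xi(u)|/\psi(cu)$. So (10) has a solution $\xi\in C[0,\infty]$ with $\xi\ge\frac23\zeta c^{-p}$. Setting $u=0$ gives $\xi(0)=1$.

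Let $f_1(x)=\gamma(x)\xi(x/\rho)$ and $f_2=L_1\gamma/c$. Both lie between $\gamma/C$ and $C\gamma$. On $(0,c^2]$, both $L_1f_1$ and $L_2f_2$ equal $L_1\gamma+o(1)$. By (8), $f_2(x)=(\zeta/c+o(1))x^{-p}$ on $[c,\infty)$. Hence, by (8) and (10), both $L_1f_1$ and $L_2f_2$ equal $(\zeta/c+o(1))t^{-p}\psi(t/\rho)$ on $[c^2,\infty)$. Therefore $\|\mathcal L(f_1,f_2)\|\to0$.

*Step 5: an exact solution.* Take $(g_1,g_2)=\epsilon(f_1,f_2)+\mathcal Rr$ with $\|r\|\le\kappa\epsilon$. For a small fixed $\kappa$, both functions lie between $\epsilon\gamma/C$ and $C\epsilon\gamma$. The output densities agree when
$$r=-\epsilon\mathcal L(f_1,f_2)-Q_1(g_1)+Q_2(g_2).$$
The right side has norm at most $o(1)\epsilon+C\epsilon^2$ and Lipschitz constant at most $C\epsilon$ in $r$. Fix $\epsilon$ small and then take $\rho$ large. The contraction principle gives a solution, and $\int g_i<1$. The output atoms at zero then agree as well. Both mean service times lie between positive constants, which gives the limits of the traffic intensities. □

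The assumption on $A$ in Theorem 4 cannot simply be dropped. The next proof uses Linnik's device of a log-periodic perturbation at a zero of a Dirichlet polynomial; see Kagan et al. (1973).

**Proposition 6** If $c\ge3$ and $A$ has bounded support, then two distinct service laws with infinite means give the same law of $T$.

*Proof.* We first find $z$ with $0<\operatorname{Re}z<1$ and $\sum_{j\le c}j^z=0$. Let $v_q(j)$ be the exponent of the prime $q$ in $j$, and put
$$G_\sigma(w)=\sum_{j\le c}j^\sigma\prod_{q\le c}w_q^{v_q(j)}.$$
Setting all variables but one to $1$ turns $G_0$ into $\sum_in_iw^i$, where $n_0>n_1\ge n_2\ge\cdots$ because $c\ge3$. This polynomial has no zero in the closed unit disc. Indeed, it is positive at $1$, and its product with $1-w$ is $\sum_{i\ge1}(n_{i-1}-n_i)(1-w^i)$, which has positive real part elsewhere on the disc. By continuity, the same restrictions of $G_\sigma$ have no zero there for small $\sigma>0$.

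If $G_\sigma$ had no zero on the torus, it would have winding number zero on every coordinate circle, and hence on the diagonal circle. But $G_\sigma(w,\dots,w)$ has constant term $1$ and leading coefficient above $1$, so it has a root in the open disc. Thus $G_\sigma$ vanishes somewhere on the torus. Kronecker's and Hurwitz's theorems now give a zero $z$ with real part near $\sigma$.

Let $A(u)=1$, and take $S=u+X_\pm$. Here $X_\pm\ge0$ are driftless infinitely divisible variables with Lévy densities $x^{-1}(x^{-\operatorname{Re}z}\pm\operatorname{Re}x^{-z})$. The server never idles, so
$$T=\sum_{j\le c}jS_{c+1-j}-\sum_{j<c}jU_{c-j}.$$
In the Lévy density of the first sum, the sign enters only through $x^{-1}\operatorname{Re}(x^{-z}\sum_jj^z)=0$. □

## 6 THEORETICAL STATISTICAL GUARANTEES

We return to the $GI/M/1$ model, with both $\nu$ and $A$ unknown. For a set $\mathcal C$ of parameters, let $R(\mathcal C)=\sup_{\theta\in\mathcal C}d(\theta,\theta_0)$, with $R(\emptyset)=0$. The main term in (2) involves only short increments of $F^\theta-F^{\theta_0}$, which the KS distance controls poorly. This suggests the smaller set
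$$\Theta^*=\big\{\theta\in\tilde\Theta:\operatorname{osc}_{h_N}(F^\theta-F_N)\le\sqrt\nu\,h_N^{c+1}\big\},\qquad h_N=(\log N/N)^{1/(2c+1)}.$$
We say that sets $\mathcal C_N$ have *radius at least of order* $r_N$ if
$$\lim_{\kappa\downarrow0}\liminf_{N\to\infty}\mathbb P\big(R(\mathcal C_N)\ge\kappa r_N\big)\ge1-\alpha.$$

**Theorem 7** Suppose that $A_0$ has a bounded density that is bounded away from zero on some subinterval of $(0,b)$.

(a) $R(\tilde\Theta)=O_P(N^{-1/(2c+2)})$. The same bound holds for $\hat\Theta_m$ if $n\ge N\log(2m)$.

(b) $\tilde\Theta$ has radius at least of order $N^{-1/(2c+2)}$.

(c) $R(\Theta^*)=O_P(h_N)$. For each fixed service rate, the coverage of $\Theta^*$ tends to $1-\alpha$ uniformly in the interarrival law.

(d) Suppose that sets $\mathcal C_N$ have coverage at least $1-\alpha-o(1)$, uniformly over those $(\nu_0,A)$ whose interarrival density is at most twice that of $A_0$. Then they have radius at least of order $N^{-1/(2c+1)}$.

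*Proof.* *Upper bounds.* The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|F^\theta-F^{\theta_0}\|_\infty=O_P(N^{-1/2})$ uniformly over $\tilde\Theta$. With a union bound over the candidates, it does so over $\hat\Theta_m$. Taking $h=N^{-1/(2c+2)}$ in (2) proves (a).

For (c), the density of $T$ is at most $\nu_0$, because $S_c$ is an independent summand of $T$. By the quantile transform, $\operatorname{osc}_{h_N}(F^{\theta_0}-F_N)$ is at most the oscillation of the centered uniform empirical distribution function over windows of length $w=\nu_0h_N$. By Stute (1982), for these window lengths that oscillation is almost surely
$$(1+o(1))\sqrt{2w\log(1/w)/N}=\big(\sqrt{2/(2c+1)}+o(1)\big)\sqrt{\nu_0}\,h_N^{c+1}.$$
So $\theta_0$ meets the added constraint with probability tending to one, uniformly in $A_0$. This proves the coverage claim. On that event, every $\theta\in\Theta^*$ satisfies $\operatorname{osc}_{h_N}(F^\theta-F^{\theta_0})\le(\sqrt\nu+\sqrt{\nu_0})h_N^{c+1}$. Theorem 2 with $h=h_N$ gives the rate.

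*Lower bounds.* We use a two-point perturbation, as in deconvolution (Fan 1991). Let $y_0$ be interior to the given subinterval. Let $k\ne0$ be smooth and supported in $[0,1]$, with $\int k=0$. Put
$$u(y)=\kappa_0h^{c+1}e^{-\nu_0y}k\Big(\frac{y-y_0}h\Big),\qquad A_h'=A_0'+e^{\nu_0y}u^{(c+1)}.$$
The perturbation integrates to $(-\nu_0)^{c+1}\int e^{\nu_0y}u=0$. It equals $\kappa_0k^{(c+1)}((y-y_0)/h)+O(h)$ on its support. For small fixed $\kappa_0$ and all small $h$, the parameter $\theta_h=(\nu_0,A_h)$ therefore satisfies $0\le A_h'\le2A_0'$ and $d(\theta_h,\theta_0)\ge h/C$.

The change in $a_j$ is $(js)^{c+1}\int e^{-jsy}u(y)\,dy$. Telescoping the polynomial of Lemma 1 gives
$$F^{\theta_h}-F^{\theta_0}=\sum_{j<c}r_j*u(\cdot/j),$$
where each $r_j$ is a polynomial in the measures $e_i,a_i$ of the two parameters. In particular, $\int e^{\nu_0t/(2c)}|r_j|(dt)\le C$. Hence $\|F^{\theta_h}-F^{\theta_0}\|_\infty\le Ch^{c+1}$. For $h=\kappa N^{-1/(2c+2)}$, we get $\theta_h\in\tilde\Theta$ whenever $\sqrt N\|F_N-F^{\theta_0}\|_\infty\le q_{1-\alpha}-C\kappa^{c+1}$. This proves (b).

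The output densities $f_h$ and $f_0$ agree below $y_0$, and Young's inequality gives
$$\int(f_h-f_0)^2e^{\nu_0t/c}\,dt\le Ch^{2c+1}.$$
Condition on all inputs except $S_1$, and write $T=\tau(S_1)$. By (1), for $t\ge y_0$,
$$f_0(t)\ge\frac{\nu_0}c\,e^{-\nu_0t/c}\,E\big[e^{-\nu_0\sum_kU_k};\tau(0)<y_0\big]\ge e^{-\nu_0t/c}/C.$$
So the $\chi^2$-divergence is at most $Ch^{2c+1}$. For $h=\kappa N^{-1/(2c+1)}$, Pinsker's inequality bounds the total variation distance between the two laws of the sample by $C\kappa^{c+1/2}$. Under $\theta_0$, we therefore have $\mathbb P(\theta_h\in\mathcal C_N)\ge1-\alpha-C\kappa^{c+1/2}-o(1)$, which proves (d). □

For $c=10$ the KS rate is $N^{-1/22}$, and no uniformly valid set improves on $N^{-1/21}$. The parametric example is much better behaved.

**Corollary 8** Let service times be exponential with mean $\mu$. Let interarrival times be gamma with mean $\lambda$, and with either the shape or the scale fixed at $1$. For every $c\ge2$, $(\lambda,\mu)$ is identifiable, and all points of $\tilde\Theta$ lie within $O_P(N^{-1/2})$ of $(\lambda_0,\mu_0)$. The same holds for $\hat\Theta_m$ if $n\ge N\log(2m)$.

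*Proof.* Put $\nu=1/\mu$. Theorem 2 gives identifiability. Since $A_0$ is continuous and $A(b)$ is strictly monotone in $\lambda$, it also shows that the eligible points converge uniformly in probability to the truth.

Here $a(z)=(1+z)^{-\lambda}$ or $a(z)=(1+\lambda z)^{-1}$. As $s\to\infty$, $\partial_\lambda a_1$ is nonzero and tends to zero, and $\partial_\lambda a_j=O(|\partial_\lambda a_1|)$. Lemma 1 gives
$$\partial_\nu\log\Phi(s)\to c/\nu,\qquad\partial_\lambda\log\Phi(s)\sim-\tfrac{c-1}2\,\partial_\lambda a_1.$$
These two functions of $s$ are thus linearly independent. So for some $s_1,s_2$, the map $(\lambda,\nu)\mapsto(\Phi(s_1),\Phi(s_2))$ has a nonsingular Jacobian at the truth. Near the truth, $|\lambda-\lambda_0|+|\nu-\nu_0|\le C\|F^\theta-F^{\theta_0}\|_\infty$, which is $O_P(N^{-1/2})$ uniformly over eligible points. □

## 7 CONCLUSION

The law of one transient average determines a $GI/M/1$ queue, and it determines any service law under known phase-type arrivals. In the $GI/M/1$ model, a wide eligibility set therefore reflects poor conditioning rather than non-identifiability. Exact non-identifiability does occur in the $M/G/1$ model when the arrival rate is also unknown.

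We have not characterized all identifiable $GI/G/1$ queues. In particular, we do not know whether Theorem 5 holds without atoms at zero, or whether Proposition 6 has an analogue with finite means. Averages of waiting times, as used by Goeva et al. (2019), would need a separate analysis.

## REFERENCES

Asanjarani, A., Y. Nazarathy, and P. Taylor. 2021. "A Survey of Parameter and State Estimation in Queues". arXiv:2012.14614.

Bai, Y., T. Balch, H. Chen, D. Dervovic, H. Lam, and S. Vyetrenko. 2021. "Calibrating Over-Parametrized Simulation Models: A Framework via Eligibility Set". arXiv:2105.12893.

Bai, Y., and H. Lam. 2020. "Calibrating Input Parameters via Eligibility Sets". In *Proceedings of the 2020 Winter Simulation Conference*. IEEE.

Belomestny, D. 2003. "Constraints on Distributions Imposed by Properties of Linear Forms". *ESAIM: Probability and Statistics* 7:313–328.

Fan, J. 1991. "On the Optimal Rates of Convergence for Nonparametric Deconvolution Problems". *Annals of Statistics* 19(3):1257–1272.

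Goeva, A., H. Lam, H. Qian, and B. Zhang. 2019. "Optimization-Based Calibration of Simulation Input Models". *Operations Research* 67(5):1362–1382.

Kagan, A. M., Yu. V. Linnik, and C. R. Rao. 1973. *Characterization Problems in Mathematical Statistics*. New York: Wiley.

Kendall, D. G., and T. Lewis. 1965. "On the Structural Information Contained in the Output of GI/G/∞". *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 4:144–148.

Linnik, Yu. V. 1956. "Determining the Probability Distribution by a Statistics Distribution". *Teoriya Veroyatnostei i ee Primeneniya* 1(4):466–478.

Ravner, L. 2023. "Nonparametric Estimation of the Job-Size Distribution for an M/G/1 Queue with Poisson Sampling". arXiv:2307.10116.

Stute, W. 1982. "The Oscillation Behavior of Empirical Processes". *Annals of Probability* 10(1):86–107.
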